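\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\TV}{d_{TV}}
\newcommand{\Sep}{\mathrm{Sep}}
\newcommand{\Cal}{\mathrm{Cal}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Fair and Sufficient Representation: Guaranteeing Multiple Group Fairness for Noisy Tasks and Accuracy-Driven Users}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
A data owner who releases a representation wants its downstream predictions to be fair, whatever the task. Shen, Wong, and Kankanhalli proved that seven group fairness notions are $O(\alpha+\beta)$ on an $\alpha$-fair and $\beta$-discriminative representation. Label noise alone can make this guarantee vacuous. We strengthen it to $O(\alpha+\min\{\beta,\sqrt{\beta\xi}\})$, where the conditional information $\xi=I(Y;S\mid Z)$ is at most the log loss that encoding gives up on the task. We determine the exact worst case in terms of $\alpha$, $\xi$, and the classification error, for any number of classes, and we characterize all attainable predictions at given base rates. Averaged over pairs of groups, the bound holds with optimal constants that do not depend on the number of groups. We also answer the question of Shen et al.\ about users whose accuracy can be verified. At equal base rates, verification caps the contribution of $\alpha$ to separation, leaves the order of the other term unchanged, and does not help calibration.
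\end{abstract}
\begin{IEEEkeywords}
Fair Representation, Group Fairness, Sufficiency, Conditional Mutual Information
\end{IEEEkeywords}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{P}{ersonal} data is often collected by one party and used for prediction by many others. The collector rarely knows which predictions will be made. One safeguard is to release only a representation $Z$ from which the sensitive attribute $S$ is hard to infer.

Shen, Wong, and Kankanhalli~\cite{shen} determined what this safeguard achieves for a target $Y$ in terms of two coefficients: $\alpha$ measures how well $Z$ predicts $S$, and $\beta$ measures how badly it predicts $Y$. Their main result computes the worst case of seven group fairness notions by linear programming and shows that each is at most $C\max(\alpha,\beta)$. They leave open what can be guaranteed against accuracy-driven users.

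Their bounds are tight, so no smaller bound can depend on these two coefficients and the base rates alone. However, $\beta$ mixes the information discarded by the encoder with the noise in the task itself. Suppose that $Z$ is independent of $S$, the groups have equal size, and $Y$ is a balanced binary function of $Z$ that is flipped independently with probability $0.3$. Then $\beta=0.6$, and the guarantee on the Disparity of Odds is $0.6$. In fact, every user has disparity $0$.

We separate the two effects with a third coefficient $\xi$, an upper bound on $I(Y;S\mid Z)$. Taking $\xi=\infty$ imposes no restriction, so our results contain the setting of~\cite{shen}. This paper makes four contributions.

\begin{itemize}
\item We prove that all seven notions are at most
\[
C\big(\alpha+\min\{\beta,\sqrt{\beta\xi}\}\big).
\]
This follows from an exact bound that holds for any number of classes and is attained for all values of its parameters (Theorem~\ref{thm:main} and Corollary~\ref{cor:rate}). Earlier results lead to $O(\alpha+\beta)$ or $O(\alpha+\sqrt\xi)$. The new bound improves on the better of these by an unbounded factor.
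\item At given base rates, we describe all attainable predictions by a finite convex system, which gives the tight guarantee for each notion (Theorem~\ref{thm:table}). We also solve four of the linear programs of~\cite{shen} in closed form (Proposition~\ref{prop:closed}).
\item We determine the tight guarantees against users whose accuracy is verified (Theorem~\ref{thm:accurate}).
\item We extend the bound to arbitrarily many groups, averaged over pairs, with optimal absolute constants (Theorem~\ref{thm:many}).
\end{itemize}

Sections~\ref{sec:related} and~\ref{sec:prelim} give the background and definitions. Section~\ref{sec:perfect} treats exact fairness, and Section~\ref{sec:approx} contains the main results. Section~\ref{sec:discussion} compares them with earlier bounds, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

\noindent\textbf{Guarantees from Fair Representation~}
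Unpredictability of $S$ controls statistical parity~\cite{feldman,mcnamara}, and finite-sample certificates for this notion are available~\cite{fare,luo}. Madras et al.~\cite{madras} control separation by training with the target labels. Lechner et al.~\cite{lechner} rule out representations that are useful and fair for every task. The closest work is Shen et al.~\cite{shen}, whose model and worst-case formulation we adopt. We compare with their main text; they also announce a categorical extension in a supplement.

\vspace{1ex}
\noindent\textbf{Sufficiency and Information~}
Liu, Simchowitz, and Hardt~\cite{liu} bound the sufficiency gap of a score by the square root of its excess risk. For the Bayes score they also give a bound through conditional mutual information. Combined with a triangle inequality, this approach gives $O(\alpha+\sqrt\xi)$ in our setting. The chain rule relates information-theoretic versions of independence, separation, and sufficiency~\cite{federici,hertweck}, and Hamman and Dutta~\cite{hamman} refine that relation. Thus the quantity $I(Y;S\mid Z)$ is well known. Our contribution is its exact interaction with $\alpha$ and $\beta$.

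\vspace{1ex}
\noindent\textbf{Impossibilities and Trade-offs~}
Unequal base rates make the three kinds of group fairness incompatible~\cite{barocas} and force errors on any fair representation~\cite{zhao}. Matsui Smola and Smola~\cite{smola} bound the predictive signal of features that approximately satisfy independence and separation. These results limit what a representation can achieve, whereas we bound the harm that a user can do.

\vspace{1ex}
\noindent\textbf{Proof Techniques~}
We use maximal coupling~\cite{levin} and a threshold coupling of many distributions, in the spirit of Kleinberg and Tardos~\cite{kt}. Reducing divergence inequalities to two-point distributions is standard; see Harremo\"es and Vajda~\cite{hv}. Merging representation values by sign pattern comes from~\cite{shen}. A geometric mean of a small loss and an excess log loss also appears in the regret bounds of Foster and Krishnamurthy~\cite{foster}. Theorem~\ref{thm:many} uses a comparison of the Gini and Theil indices, whose joint range was found by Oancea and Pirjol~\cite{oancea}. We prove the form that we need.

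\section{Preliminary}\label{sec:prelim}

\subsection{Problem Formulation}
\noindent\textbf{Notation~}
The sensitive attribute is $S\in\{0,1\}$, except in Section~\ref{sec:many}. The target $Y$ takes values in a set $\cY$ of finite size $K\ge2$. The base rates are
\[
r_s=P(S=s),\qquad p_s(y)=P(Y=y\mid S=s),
\]
and all are positive. Put $r=\min(r_0,r_1)$. We call a group of size $r$ the \emph{minority} and the other group the \emph{majority}. We also write
\begin{gather*}
\pi_y=P(Y=y),\qquad P_y=\max_s p_s(y),\\
\delta_y=|p_0(y)-p_1(y)|,\qquad \delta=\tfrac12\textstyle\sum_y\delta_y .
\end{gather*}
For a binary task, $a=p_0(1)$ and $b=p_1(1)$. Such a task is \emph{balanced} if $a=b=1/2$.

The representation $Z$ takes values in any measurable space. Integrals are with respect to its law unless stated otherwise. Let $\mu_s(z)$ be the density of $Z$ given $S=s$, and let $\eta_s(y)=P(Y=y\mid Z=z,S=s)$, with $z$ suppressed. Define
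\[
\lambda=\min(\mu_0,\mu_1),\qquad \bar\eta=r_0\eta_0+r_1\eta_1 .
\]
The total variation distance between the two group laws of $Z$ is $\alpha_0=1-\int\lambda$.

Logarithms are natural, $x_+=\max(x,0)$, and $\kl$ is the divergence $\KL$ between Bernoulli laws. We use the chain rule, data processing, and joint convexity of $\KL$~\cite{cover}, as well as the Pinsker and $\chi^2$ bounds
\begin{equation}\label{eq:kl}
2(x-m)^2\le\kl(x\|m)\le\frac{(x-m)^2}{m(1-m)} .
\end{equation}

\noindent\textbf{Problem Statement~}
The owner encodes raw data $X$ as $Z=f(X)$. A user computes a score $h(Z)$, which is a probability vector on $\cY$, and draws a prediction $\hat Y\sim h(Z)$. We seek bounds on unfairness that hold for every user.

\subsection{Fairness, Discriminativeness, and Sufficiency}
Let $R(\hat Y)=\sum_yP(\hat Y\ne y\mid Y=y)$. For a binary task, the balanced accuracy is $1-R/2$.

\begin{defn}
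The representation $Z$
\begin{itemize}
\item is \emph{$\alpha$-fair} if $\alpha_0\le\alpha$, where $\alpha\in[0,1]$;
\item is \emph{$\beta$-discriminative} if $R(g(Z))\le\beta$ for some classifier $g$;
\item has \emph{error $e$} if $P(g(Z)\ne Y)\le e$ for some classifier $g$;
\item is \emph{$\xi$-sufficient} if $I(Y;S\mid Z)\le\xi$.
\end{itemize}
\end{defn}

For $K=2$, the first two conditions are those of~\cite{shen}. A $\beta$-discriminative representation has error $\beta\max_y\pi_y\le\beta$. On a balanced task, being $\beta$-discriminative is equivalent to having error $\beta/2$.

Sufficiency is governed by what the encoder loses, because
\begin{equation}\label{eq:loss}
I(Y;S\mid Z)\le H(Y\mid Z)-H(Y\mid X,S).
\end{equation}
The right side is the increase in optimal log loss when the owner's data is replaced by $Z$. It can be zero however noisy the task is. Equality holds for $X=(Z,S)$, so all tightness statements below remain true if $\xi$ is taken to bound this increase.

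\subsection{Group Fairness}
Let $\mathcal L$ denote a law and $\|\cdot\|_1$ the total mass of the absolute value of a signed measure. Define
\begin{align*}
\mathrm{SP}&=\TV\big(\mathcal L(\hat Y\mid S{=}0),\mathcal L(\hat Y\mid S{=}1)\big),\\
\Sep_y&=\TV\big(\mathcal L(\hat Y\mid Y{=}y,S{=}0),\\
&\hspace{9ex}\mathcal L(\hat Y\mid Y{=}y,S{=}1)\big),\\
\Cal_y&=\tfrac12\big\|P(h(Z)\in\cdot\,,Y{=}y\mid S{=}1)\\
&\hspace{6ex}-P(h(Z)\in\cdot\,,Y{=}y\mid S{=}0)\big\|_1 .
\end{align*}
For $K=2$, the seven notions of~\cite{shen} are Statistical Parity (SP); the Disparities of Opportunity and Regret, $\mathrm{DOpp}=\Sep_1$ and $\mathrm{DR}=\Sep_0$; the Disparities of Positive and Negative Calibration, $\mathrm{DPC}=\Cal_1$ and $\mathrm{DNC}=\Cal_0$; and the Disparities of Odds and Calibration,
\[
\mathrm{DOdds}=\frac1K\sum_y\Sep_y,\qquad \mathrm{DC}=\frac1K\sum_y\Cal_y .
\]
At fixed base rates, $G(\mathrm{OBJ})$ denotes the supremum of a notion over all users and all joint laws for which $Z$ is $\alpha$-fair, $\beta$-discriminative, and $\xi$-sufficient. For $K=2$ and $\xi=\infty$, this is the quantity computed in~\cite{shen}.

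The user can be removed from the analysis. Put
\[
D_y=\tfrac12\int|\mu_1\eta_1(y)-\mu_0\eta_0(y)|,\qquad D=\sum_yD_y .
\]
Thus $D$ is the total variation distance between the group laws of $(Y,Z)$. Let $\sigma(z)\in\{0,1\}^K$ record the classes for which $\mu_1\eta_1(y)>\mu_0\eta_0(y)$.

\begin{lemma}\label{lem:user}
Every user satisfies
\[
\mathrm{SP}\le\alpha_0,\quad\Cal_y\le D_y,\quad P_y\Sep_y\le D_y+\delta_y/2 .
\]
If $h(Z)$ determines $\sigma(Z)$, then $\Cal_y=D_y$ for all $y$. Moreover, $\delta_y\le2D_y$.
\end{lemma}
\begin{proof}
The bounds on SP, $\Cal_y$, and $\delta_y$ follow from data processing. If $h$ determines $\sigma$, positive and negative differences are never merged, so $\Cal_y=D_y$. Finally, let
\[
O_y=\int\min_s\mu_s\eta_s(y)=\frac{p_0(y)+p_1(y)}2-D_y .
\]
Data processing gives
\[
\Sep_y\le1-\int\min_s\frac{\mu_s\eta_s(y)}{p_s(y)}\le1-\frac{O_y}{P_y},
\]
and $P_y-O_y=D_y+\delta_y/2$.
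\end{proof}

\section{Guaranteeing Perfect Fairness}\label{sec:perfect}

Sufficiency is the appropriate condition because it is also necessary. The following statement collects standard information-theoretic facts in our notation; compare~\cite{federici,lin}.

\begin{thm}\label{thm:perfect}
All the fairness notions vanish for every user if and only if $Z$ is $0$-fair and $0$-sufficient. Moreover, on every representation and task, some user has
\[
\sum_y\Cal_y=D\ge\max\Big\{\alpha_0,\frac{I(Y;S\mid Z)}{H(S)}\Big\}.
\]
\end{thm}
\begin{proof}
Lemma~\ref{lem:user} supplies the user, and $D\ge\alpha_0$ follows by marginalizing. Write the group laws of $(Y,Z)$ as $(1-D)Q+DQ_s$ with a common law $Q$. The indicator $F$ of the mixture component is independent of $S$. Hence
\[
I(Y;S\mid Z)\le I(Y,Z;S)\le I(Y,Z;S\mid F)\le D\,H(S).
\]
This proves the inequality and necessity. Conversely, $\alpha_0=I(Y;S\mid Z)=0$ gives $\mu_0=\mu_1$ and $\eta_0=\eta_1$ almost everywhere. Then $D=0$, and Lemma~\ref{lem:user} applies.
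\end{proof}

A $0$-discriminative representation determines $Y$ and is therefore $0$-sufficient. The perfect fairness theorem of~\cite{shen} is thus a special case.

\section{Guaranteeing Approximate Fairness}\label{sec:approx}

\subsection{Results on Arbitrary Tasks}

The worst case reduces to a problem about two coins. Suppose that an event has probability $q$ in the minority and $q'$ in the majority. Its overall probability and its mutual information with $S$ are
\begin{gather*}
m=rq+(1-r)q',\\
\iota(q,q')=r\,\kl(q\|m)+(1-r)\,\kl(q'\|m).
\end{gather*}
Define
\begin{gather}
T(e,\xi)=\max_{q,q'\in[0,1]}\{q-q':\ m\le e,\ \iota(q,q')\le\xi\},\label{eq:T}\\
\tau(\alpha,e,\xi)=(1-\alpha)\,T\Big(\frac e{1-\alpha},\frac\xi{1-\alpha}\Big),\nonumber
\end{gather}
with $\tau(1,e,\xi)=0$. When $\xi=\infty$, square-root terms are omitted from minima.

\begin{thm}[Main Theorem]\label{thm:main}
Let $Z$ be $\alpha$-fair and $\xi$-sufficient with error $e$, and put $\tau=\tau(\alpha,e,\xi)$. For any number of classes, any base rates, and any user,
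\begin{align*}
\Cal_y&\le\alpha+\frac\tau2,&\sum_y\Cal_y&\le\alpha+\tau,\\
P_y\Sep_y&\le\alpha+\frac{\tau+\delta_y}2,&\sum_yP_y\Sep_y&\le\alpha+\tau+\delta .
\end{align*}
Furthermore,
\begin{equation}\label{eq:tau}
\tau\le\min\Big\{\frac er,\ \frac{\sqrt{e\xi/2}}{r(1-r)}\Big\}.
\end{equation}
For all $r$, $e$, $\xi$, and $\alpha<1$, there are a binary task with $a=b$, such a representation, and a single user who attains all four fairness bounds (with $y=1$) and has $\mathrm{SP}=\alpha$.
\end{thm}

The proof uses two lemmas. The first shows that the largest gap occurs when the event is more frequent in the minority. Consequently, one concave function controls gaps of both signs.

\begin{lemma}\label{lem:T}
The following hold.
\begin{enumerate}
\item[(i)] $T$ is concave, nondecreasing in each argument, and takes values in $[0,1]$.
\item[(ii)] $|q-q'|\le T(m,\iota(q,q'))$ for all $q,q'$.
\item[(iii)] $\tau$ is nonincreasing in $\alpha$, while $\alpha+\tau$ and $\alpha+\tau/2$ are nondecreasing in $\alpha$.
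\item[(iv)] Inequality \eqref{eq:tau} holds. If $e\le1/2$, then $T(e,\xi)\ge\min\{e,\sqrt{2e\xi}\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The objective in \eqref{eq:T} is linear, its constraint functions are continuous and convex, and $(0,0)$ is feasible.

(ii) Only the case $t=q'-q>0$ needs proof. If $m\ge1/2$, the pair $(1-q,1-q')$ has gap $t$, the same information, and mean $1-m\le m$.

If $m<1/2$, write $q=m-(1-r)t$ and $q'=m+rt$. Reflect the pair about $m$:
\[
\tilde q=m+(1-r)t,\qquad\tilde q'=m-rt .
\]
These are probabilities, since $\tilde q\le2m<1$ and $\tilde q'\ge q\ge0$. They have mean $m$ and gap $t$. On $[0,m]$, let $\varphi(x)=\kl(m-x\|m)-\kl(m+x\|m)$. For $0<x<m$,
\[
\varphi''(x)=\frac1{(m-x)(1-m+x)}-\frac1{(m+x)(1-m-x)} .
\]
This is nonnegative because $m-x$ is farther from $1/2$ than $m+x$ is. Since $\varphi(0)=0$, the ratio $\varphi(x)/x$ is nondecreasing. As $r\le1-r$,
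\[
\iota(q,q')-\iota(\tilde q,\tilde q')=r\varphi((1-r)t)-(1-r)\varphi(rt)\ge0 .
\]
Thus the reflected pair is feasible for $T(m,\iota(q,q'))$.

(iii) Concavity and $T(0,0)=0$ make $cT(e/c,\xi/c)$ nondecreasing in $c>0$, which is the first claim. Next,
\[
1-\alpha-\tau=(1-\alpha)\Big(1-T\Big(\frac e{1-\alpha},\frac\xi{1-\alpha}\Big)\Big)
\]
is a product of nonnegative nonincreasing functions of $\alpha$. Finally, $\alpha+\tau/2$ is the mean of $\alpha$ and $\alpha+\tau$.

(iv) A feasible pair has $q-q'\le q\le e/r$. If $m>0$, the probability of the minority given the event is $rq/m$. Hence, by \eqref{eq:kl},
\[
\iota(q,q')\ge m\,\kl\Big(\frac{rq}m\Big\|r\Big)\ge\frac{2r^2(1-r)^2(q-q')^2}m .
\]
So $T$ obeys both bounds in \eqref{eq:tau}. They are homogeneous of degree one in $(e,\xi)$, so $\tau$ obeys them too.

For the lower bound, let $0<e\le1/2$ and $t=\min\{e,\sqrt{2e\xi}\}$. The pair $(e+(1-r)t,\,e-rt)$ lies in $[0,1]^2$ and has mean $e$ and gap $t$. By \eqref{eq:kl}, its information is at most
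\[
\frac{r(1-r)t^2}{e(1-e)}\le\frac{t^2}{2e}\le\xi .\qedhere
\]
\end{proof}

The second lemma concerns the part of the representation that the groups share. Put
\[
M=\int\lambda\,\TV(\eta_0,\eta_1),\qquad e_0=\int\lambda\big(1-\max_y\bar\eta(y)\big),
\]
and $J(z)=\sum_sr_s\KL(\eta_s\|\bar\eta)$.

\begin{lemma}\label{lem:overlap}
If $Z$ is $\xi$-sufficient, then $\int\lambda J\le\xi$ and $M\le\tau(\alpha_0,e_0,\xi)$. Moreover, $D\le\alpha_0+M$ and $D_y\le\alpha_0+M/2$.
\end{lemma}
\begin{proof}
Let $\eta$ be the law of $Y$ given $Z=z$. Since $\mu_s\ge\lambda$,
\begin{align*}
I(Y;S\mid Z)&=\int\sum_sr_s\mu_s\KL(\eta_s\|\eta)\\
&\ge\int\lambda\big(J+\KL(\bar\eta\|\eta)\big)\ge\int\lambda J .
\end{align*}
Fix $z$ and a class $y^*$ maximizing $\bar\eta$. Choose $E\subseteq\cY$ with $|\eta_0(E)-\eta_1(E)|=\TV(\eta_0,\eta_1)$. After complementing if necessary, $y^*\notin E$. The event $E$ then has $\bar\eta$-probability at most $1-\bar\eta(y^*)$. By data processing, its information $\iota$ is at most $J(z)$. Lemma~\ref{lem:T}(i) and (ii) give
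\[
\TV(\eta_0,\eta_1)\le T\big(1-\bar\eta(y^*),J(z)\big).
\]
Jensen's inequality for the density $\lambda/(1-\alpha_0)$ yields $M\le\tau(\alpha_0,e_0,\xi)$. If $\alpha_0=1$, both sides are zero.

For the last two claims, write
\[
\mu_1\eta_1-\mu_0\eta_0=\lambda(\eta_1-\eta_0)+(\mu_1-\lambda)\eta_1-(\mu_0-\lambda)\eta_0 .
\]
Apply the triangle inequality, using $\int(\mu_s-\lambda)=\alpha_0$ and $|\eta_1(y)-\eta_0(y)|\le\TV(\eta_0,\eta_1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\lambda\le\mu_s$, we have $e_0\le e$. Lemmas~\ref{lem:T}(iii) and~\ref{lem:overlap} give $D\le\alpha+\tau$ and $D_y\le\alpha+\tau/2$. Lemma~\ref{lem:user} gives the four fairness bounds, and Lemma~\ref{lem:T}(iv) gives \eqref{eq:tau}.

For tightness, let $(q,q')$ attain $T(e/(1-\alpha),\xi/(1-\alpha))$. For $\theta\in[0,1]$, define an instance $\mathcal E_\theta$ by choosing between two cases independently of $S$.
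\begin{itemize}
\item With probability $1-\alpha$, $Z$ is a uniform bit. The label differs from $Z$ with probability $q$ in the minority and $q'$ in the majority. The user predicts $Z$.
\item With probability $\alpha$, $Y\sim\mathrm{Bern}(\theta)$ and $Z=(S,Y)$. The user predicts $Y$ in the majority and $1-Y$ in the minority.
\end{itemize}
Here $a=b=(1-\alpha)/2+\theta\alpha$ and $\alpha_0=\alpha$. The representation has error $(1-\alpha)m\le e$, and $I(Y;S\mid Z)=(1-\alpha)\iota(q,q')\le\xi$.

Put $\theta_1=\theta$ and $\theta_0=1-\theta$. The probability of $\{Y=y,\hat Y\ne y\}$ is larger in the minority by exactly $\theta_y\alpha+\tau/2$. Since the base rates are equal,
\begin{equation}\label{eq:extremal}
\Cal_y=\pi_y\Sep_y=\theta_y\alpha+\tau/2 .
\end{equation}
Taking $\theta=1$ attains all four bounds and gives $\mathrm{SP}=\alpha$.
\end{proof}

We now return to the coefficient $\beta$ of~\cite{shen}.

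\begin{cor}\label{cor:rate}
Let $B=\min\{\beta,\sqrt{\beta\xi}\}$.
\begin{enumerate}
\item[(a)] For all base rates and every notion,
\[
G(\mathrm{OBJ})\le C(\alpha+B),\qquad C=\frac{\sqrt2}{r\min_y\pi_y}.
\]
\item[(b)] For a balanced task,
\[
G(\mathrm{DOdds})=2G(\mathrm{DC})=\alpha+\tau(\alpha,\beta/2,\xi).
\]
\item[(c)] If $K=2$, $a=b$, and $\beta\le1$, every notion other than SP satisfies
\[
G(\mathrm{OBJ})\ge c(\alpha+B),\qquad c=\min(a,1-a)/3 .
\]
\end{enumerate}
\end{cor}
\begin{proof}
(a) Take $e=\beta$, so that $\tau\le\sqrt2B/r$. Lemma~\ref{lem:user} gives $\Sep_y\le2D_y/\pi_y\le(2\alpha+\tau)/\pi_y$. The bounds on SP and $\Cal_y$ are smaller, and $2\le\sqrt2/r$.

(b) Use Theorem~\ref{thm:main} with $e=\beta/2$. The instance $\mathcal E_{1/2}$, which is also defined for $\alpha=1$, attains the bound by \eqref{eq:extremal}.

(c) Use that instance with probability $\nu=2\min(a,1-a)$. Otherwise, let $Z$ be a new symbol and let both $Y$ and $\hat Y$ be the more frequent class. This gives the required base rates. It multiplies $\alpha_0$ and $I(Y;S\mid Z)$ by $\nu$ and increases no class-conditional error rate. The user has $\Sep_y\ge\Cal_y=\nu(\alpha+\tau)/2$. By Lemma~\ref{lem:T}(iii) and (iv),
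\begin{align*}
\alpha+\tau&\ge\max\{\alpha,T(\beta/2,\xi)\}\\
&\ge\max\{\alpha,B/2\}\ge(\alpha+B)/3 .\qedhere
\end{align*}
\end{proof}

\subsection{Results at Given Base Rates}

When the base rates are known, we can describe everything that a user can do. Consider an output $W$ with a finite range, computed from $Z$ with possible randomization. Its \emph{table} is
\[
n_s(y,w)=P(Y=y,W=w\mid S=s).
\]
A nonnegative array with $\sum_wn_s(y,w)=p_s(y)$ is \emph{attainable} if it is the table of an output of some $\alpha$-fair, $\beta$-discriminative, and $\xi$-sufficient representation.

For $x_0,x_1\ge0$, write $\bar x=r_0x_0+r_1x_1$ and
\[
\Phi(x_0,x_1)=\sum_sr_sx_s\log(x_s/\bar x),
\]
where terms with $x_s=0$ are zero. The function $\Phi$ is convex and homogeneous of degree one.

\begin{thm}\label{thm:table}
A table is attainable if and only if there are numbers $x_s(y,w,j)\ge0$, with $j\in\cY$, such that
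\begin{subequations}\label{eq:cp}
\begin{align}
&\textstyle\sum_jx_s(y,w,j)\le n_s(y,w)\quad\forall s,y,w,\label{cp:a}\\
&\textstyle\sum_yx_0(y,w,j)=\sum_yx_1(y,w,j)\quad\forall w,j,\label{cp:b}\\
&\textstyle\sum_{y,w,j}x_0(y,w,j)\ge1-\alpha,\label{cp:c}\\
&\textstyle\sum_{w}\sum_{y\ne j}\bar x(y,w,j)/\pi_y\le\beta,\label{cp:d}\\
&\textstyle\sum_{y,w,j}\Phi\big(x_0(y,w,j),x_1(y,w,j)\big)\le\xi .\label{cp:e}
\end{align}
\end{subequations}
In that case $W$ can be taken to be a function of $Z$.
\end{thm}
\begin{proof}
Suppose that $W$ has conditional law $k(w\mid z)$ and that $R(g(Z))\le\beta$. Set
\[
x_s(y,w,j)=\int_{\{g=j\}}k(w\mid z)\,\lambda\,\eta_s(y).
\]
Conditions \eqref{cp:a} and \eqref{cp:d} follow from $\lambda\le\mu_s$. Conditions \eqref{cp:b} and \eqref{cp:c} follow from $\sum_y\eta_s(y)=1$. By convexity and homogeneity, the left side of \eqref{cp:e} is at most
\[
\int\lambda\sum_y\Phi(\eta_0(y),\eta_1(y))=\int\lambda J,
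\]
which is at most $\xi$ by Lemma~\ref{lem:overlap}.

Conversely, take a solution. Give $Z$ shared values $(w,j)$ with
\[
P(Y=y,Z=(w,j)\mid S=s)=x_s(y,w,j).
\]
Put the slack in \eqref{cp:a} on a separate value $(s,y,w)$, which reveals both the group and the label. Reading $w$ from $Z$ produces the table $n$. By \eqref{cp:b} and \eqref{cp:c}, $Z$ is $\alpha$-fair. The classifier that predicts $j$ on shared values and $y$ on revealing values has $R\le\beta$ by \eqref{cp:d}. On each shared value, \eqref{cp:b} gives $P(S=s\mid Z)=r_s$. Revealing values carry no conditional information. Hence $I(Y;S\mid Z)$ equals the left side of \eqref{cp:e}.
\end{proof}

Theorem~\ref{thm:table} gives every tight guarantee. For SP and separation, take $W=\hat Y$. For calibration, let $W$ range over $\{0,1\}^K$ and use $\frac12\sum_w|n_1(y,w)-n_0(y,w)|$ as the value of $\Cal_y$. Indeed, $W=\sigma(Z)$ makes this value equal to $D_y$, and for any attainable table it is achieved by a score that encodes $W$ injectively.

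Each objective is a maximum of finitely many linear functions. Therefore $G(\mathrm{OBJ})$ is the largest value of finitely many convex programs with constraints \eqref{eq:cp}. For $K=2$, deleting \eqref{cp:e} gives the values of the linear programs of~\cite{shen}. Four of these have short formulas.

\begin{prop}\label{prop:closed}
Let $K=2$ and $\xi=\infty$, and name the groups so that $a\le b$. Put
\begin{gather*}
\kappa=\min\Big\{\frac{r_0}{\pi_0},\frac{r_1}{\pi_1}\Big\},\qquad
\kappa'=\min\Big\{\frac{r_0}{\pi_1},\frac{r_1}{\pi_0}\Big\},\\
\omega=\max\Big\{0,\ a+b-1,\ b-\frac\beta\kappa,\ \frac{\kappa'a+\kappa b-\beta}{\kappa+\kappa'}\Big\},\\
o_1=(\omega-\alpha)_+,\qquad o_0=(\omega+1-a-b-\alpha)_+ .
\end{gather*}
An $\alpha$-fair and $\beta$-discriminative representation with these base rates exists if and only if $\beta\ge\kappa(b-a-\alpha)$. In that case,
\begin{align*}
G(\mathrm{DOpp})&=1-\frac{o_1}b,&G(\mathrm{DPC})&=\frac{a+b}2-o_1,\\
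G(\mathrm{DR})&=1-\frac{o_0}{1-a},&G(\mathrm{DNC})&=\frac{2-a-b}2-o_0 .
\end{align*}
\end{prop}
\begin{proof}
Let $c_y=\int\lambda\min_s\eta_s(y)$. Let $u$ and $v$ be the integrals against $\lambda$ of the positive and negative parts of $\eta_1(1)-\eta_0(1)$. Then
\begin{equation}\label{eq:four}
\begin{gathered}
c_1+u\le b,\qquad c_1+v\le a,\\
c_0+u\le1-a,\qquad c_0+v\le1-b,\\
c_0+c_1+u+v\ge1-\alpha,\qquad\kappa u+\kappa'v\le\beta .
\end{gathered}
\end{equation}
The first five inequalities follow from $\lambda\le\mu_s$ and $\int\lambda\ge1-\alpha$. For the last, suppose $\eta_1(1)-\eta_0(1)=t>0$ at $z$. Predicting $0$ contributes at least $\lambda tr_1/\pi_1$ to the integrand of $R$, and predicting $1$ contributes at least $\lambda tr_0/\pi_0$. The opposite sign gives $\kappa'$ in the same way.

Every nonnegative solution of \eqref{eq:four} is realized. Use four shared values with masses $c_0,c_1,u,v$, on which groups $0$ and $1$ have the label pairs $(0,0),(1,1),(0,1),(1,0)$. Put the remaining mass on revealing values. The best classifier has $R=\kappa u+\kappa'v$.

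The overlap $O_1$ in the proof of Lemma~\ref{lem:user} is always at least $c_1$, and it equals $c_1$ in this construction. Predicting $1$ exactly where group $0$ has label $1$ gives $\mathrm{DOpp}=1-c_1/b$. Thus both class-$1$ guarantees are determined by the least feasible $c_1$.

From \eqref{eq:four} we get $c_1+u\ge b-\alpha$ and $c_1+v\ge a-\alpha$. Since $c_1\le a$, we need $\beta\ge\kappa u\ge\kappa(b-a-\alpha)$. Combining the same two inequalities with $u\le1-a$, $\kappa u\le\beta$, and $\kappa u+\kappa'v\le\beta$ gives $c_1\ge o_1$.

Conversely, $\beta\ge\kappa(b-a-\alpha)$ implies $o_1\le a$. Choose
\begin{gather*}
c_1=o_1,\quad u=(b-\alpha-o_1)_+,\quad v=(a-\alpha-o_1)_+,\\
c_0=\min\{1-a-u,\,1-b-v\}.
\end{gather*}
The four capacity constraints hold, and $c_0\ge0$ because $o_1\ge a+b-1-\alpha$. The total mass is
\[
\min\{1-a+o_1+v,\ 1-b+o_1+u\}\ge1-\alpha .
\]
The cost $\kappa u+\kappa'v$ is at most $\beta$ by the third entry in $\omega$ if $v=0$, and by the fourth otherwise. So the minimum is $o_1$.

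For class $0$, exchange both the labels and the groups. This replaces $(a,b)$ by $(1-b,1-a)$, preserves $\kappa$ and $\kappa'$, and replaces $\omega$ by $\omega+1-a-b$.
\end{proof}

\subsection{Results on Accuracy-Driven Users}

The conclusion of~\cite{shen} asks what an owner gains by being able to verify downstream accuracy. Call a user \emph{$\gamma$-accurate} if $R(\hat Y)\le\gamma$, and let $G_\gamma$ be the supremum $G$ restricted to such users. The existence of such a user makes $Z$ $\gamma$-discriminative, so we may assume $\beta\le\gamma$.

\begin{thm}\label{thm:accurate}
Let $\beta\le\gamma$.
\begin{enumerate}
\item[(a)] For SP and the separation notions, $G_\gamma$ is obtained from \eqref{eq:cp}, with $W=\hat Y$, by adding the linear constraint $\sum_s\sum_{w\ne y}r_sn_s(y,w)/\pi_y\le\gamma$.
\item[(b)] Suppose that some $\alpha$-fair and $\xi$-sufficient representation with the given base rates admits a classifier with $R<\gamma$. Then $G_\gamma=G$ for every calibration notion.
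\item[(c)] For a balanced task, $G_\gamma(\mathrm{DOdds})$ is the maximum of
\[
\alpha'+\tau\big(\alpha',\min\{\beta/2,\ \gamma/2-r\alpha'\},\xi\big)
\]
over $0\le\alpha'\le\min\{\alpha,\gamma/(2r)\}$.
\item[(d)] Let $K=2$, $a=b$, and $\beta\le1$, and put $N=\min\{\alpha,\gamma\}+B$. With $B$, $c$, and $C$ as in Corollary~\ref{cor:rate}, each of DOpp, DR, and DOdds satisfies
\[
cN\le G_\gamma(\mathrm{OBJ})\le CN .
\]
\end{enumerate}
\end{thm}
\begin{proof}
(a) The added expression is $R(\hat Y)$, so this follows from Theorem~\ref{thm:table}.

(b) First consider an admissible representation with a classifier $g$ satisfying $R(g(Z))<\gamma$. Let $\psi$ map sign vectors injectively to probability vectors, and set
\[
h=(1-\varepsilon)\one_g+\varepsilon\psi(\sigma),
\]
where $\one_g$ is the point mass at $g(z)$. For $0<\varepsilon<1/2$, the score determines $g$ and hence $\sigma$. Thus $\Cal_y=D_y$ for all $y$. Its risk is at most $R(g(Z))+K\varepsilon$, which is below $\gamma$ for small $\varepsilon$.

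If $\beta<\gamma$, this covers every admissible representation. If $\beta=\gamma$, mix any admissible law with a small amount of the law in the hypothesis. Choose the component independently of $S$ and record it in $Z$. The quantities $\alpha_0$, $R(g(Z))$, $I(Y;S\mid Z)$, and $D_y$ are then averaged. The first argument applies to the mixture, and we let its mixing weight tend to zero.

(c) Fix a representation and a $\gamma$-accurate user. Write $h_y$ for the probability of predicting $y$, and let
\[
x=\sum_{s,y}\int(\mu_s-\lambda)\,\eta_s(y)(1-h_y).
\]
Split the user's errors according to $\mu_s=\lambda+(\mu_s-\lambda)$. This gives $e_0+rx\le P(\hat Y\ne Y)\le\gamma/2$. We also have $e_0\le\beta/2$. Since the task is balanced,
\[
\mathrm{DOdds}=\sum_y\Big|\int\big(\mu_1\eta_1(y)-\mu_0\eta_0(y)\big)(1-h_y)\Big|.
\]
The same split bounds this by $x+M$, because $\sum_y(1-h_y)=1$. Lemmas~\ref{lem:user} and~\ref{lem:overlap} also bound it by $\alpha_0+M$. With $\alpha'=\min\{x,\alpha_0\}$, we obtain
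\[
\mathrm{DOdds}\le\alpha'+\tau(\alpha_0,e_0,\xi)\le\alpha'+\tau(\alpha',e_0,\xi).
\]
Since $0\le e_0\le\min\{\beta/2,\gamma/2-r\alpha'\}$, the upper bound follows.

Conversely, build $\mathcal E_{1/2}$ with parameters $\alpha'$, $e=\min\{\beta/2,\gamma/2-r\alpha'\}$, and $\xi$. Its user errs with probability at most $e+r\alpha'\le\gamma/2$ and attains the stated value by \eqref{eq:extremal}. The supremum over $\alpha'$ is attained because the program in (a) has a compact feasible set.

(d) Equal base rates give $\Sep_y\le\max_sP(\hat Y\ne y\mid Y=y,S=s)\le\gamma/r$. Together with Corollary~\ref{cor:rate}(a) and $C\ge1/r$, this proves the upper bound.

For the lower bound, use the instances from (c) with $\alpha'=0$ and with $\alpha'=\min\{\alpha,\gamma\}$. One of them has disparity at least $\max\{B/2,\min\{\alpha,\gamma\}\}\ge N/3$ in each class. Dilute it as in the proof of Corollary~\ref{cor:rate}(c), which does not increase the user's risk.
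\end{proof}

The hypothesis of (b) excludes only those $\gamma$ that are at or below the least feasible risk. At equal base rates it holds for every $\gamma>0$, by taking $Z=Y$.

\subsection{Results on Many Groups}\label{sec:many}

The preceding constants grow as the minority shrinks. This dependence disappears when pairs of groups are weighted by size. Let $S$ take any finite number of values, with probabilities $r_s$. A superscript $st$ denotes a quantity computed between groups $s$ and $t$. The error $e$ and the coefficient $\xi$ still refer to the whole population.

\begin{thm}\label{thm:many}
Let $Z$ be $\xi$-sufficient with error $e$, and put $\bar\alpha=\sum_{s,t}r_sr_t\alpha_0^{st}$. Every user satisfies
\[
\sum_{s,t}r_sr_t\sum_y\Cal^{st}_y\le\bar\alpha+\min\Big\{2e,\sqrt{\tfrac83\,e\xi}\Big\}.
\]
If all groups have the same base rates, the bound also holds with $\pi_y\Sep_y^{st}$ in place of $\Cal_y^{st}$. Neither $2$ nor $8/3$ can be replaced by a smaller constant.
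\end{thm}
\begin{proof}
By Lemma~\ref{lem:user} and $D^{st}\le\alpha_0^{st}+M^{st}$, it suffices to bound $\sum_{s,t}r_sr_tM^{st}$. Fix $g$ with $P(g(Z)\ne Y)\le e$.

Given $(S,Z)=(s,z)$, draw $U$ uniformly from $[0,\mu_s(z)]$, independently of $Y$, and set $Z'=(Z,U)$. With respect to the law of $Z$ times Lebesgue measure on $[0,\infty)$, its density is
\[
A(z,u)=\sum_sr_s\one[u<\mu_s(z)]\le1 .
\]
The law of $S$ given $Z'$ is $\rho_s=r_s\one[u<\mu_s(z)]/A$. We have
\begin{gather*}
\min(\mu_s,\mu_t)=\int_0^\infty\one[u<\mu_s]\one[u<\mu_t]\,du,\\
\TV(\eta_s,\eta_t)\le\sum_{y\ne g(z)}|\eta_s(y)-\eta_t(y)| .
\end{gather*}
Using $A^2\le A$, it follows that
\begin{align*}
\sum_{s,t}r_sr_tM^{st}&\le\mathbb E\sum_{y\ne g(Z)}\sum_{s,t}\rho_s\rho_t|\eta_s(y)-\eta_t(y)|\\
&=\mathbb E\big[\one[Y\ne g(Z)]\,\Gamma\big],
\end{align*}
where
\[
V_s=\frac{\eta_s(Y)}{\sum_t\rho_t\eta_t(Y)},\qquad\Gamma=\sum_{s,t}\rho_s\rho_t|V_s-V_t| .
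\]
Since $\sum_s\rho_sV_s=1$, we have $\Gamma\le2$. This gives the bound $2e$.

Next, $\rho_sV_s=P(S=s\mid Z',Y)$. So $L=\sum_s\rho_sV_s\log V_s$ satisfies
\[
\mathbb EL=I(Y;S\mid Z,U)\le I(Y;S,U\mid Z)=I(Y;S\mid Z)\le\xi .
\]
Arrange the values $V_s$ in increasing order on intervals of lengths $\rho_s$. This gives a probability density $V$ on $[0,1]$ with $\Gamma=2\int_0^1(2x-1)V(x)\,dx$. The divergence of $V$ from the density proportional to $\exp(\theta(2x-1))$ is nonnegative. Hence, for $\theta>0$,
\[
\frac{\theta\Gamma}2\le L+\log\frac{\sinh\theta}\theta\le L+\frac{\theta^2}6 .
\]
The last step compares power series, using $(2n+1)!\ge6^nn!$. Optimizing over $\theta$ gives $\Gamma^2\le8L/3$. The Cauchy--Schwarz inequality now yields
\[
\mathbb E\big[\one[Y\ne g(Z)]\,\Gamma\big]\le\sqrt{8e\xi/3}.
\]

For optimality, take $k$ equally likely groups and an independent uniform bit $Z$. Let $Y$ differ from $Z$ with probability $q_s$ in group $s$, and let the user predict $Z$. The base rates are equal, $\bar\alpha=0$, and
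\[
\sum_y\Cal_y^{st}=\sum_y\pi_y\Sep_y^{st}=|q_s-q_t| .
\]
We may take $e=\mathbb Eq_S$ and $\xi=\mathbb E\,\kl(q_S\|e)$.

If one $q_s$ is $1$ and the others are $0$, the average disparity is $2e(1-1/k)$. Hence $2$ is optimal. Now take $q_s=e(1+\varepsilon x_s)$, with the $x_s$ equally spaced from $-1$ to $1$. Let $S'$ be an independent copy of $S$. The average disparity is $e\varepsilon\,\mathbb E|x_S-x_{S'}|$, and as $\varepsilon\to0$,
\[
\xi=(1+o(1))\frac{e\varepsilon^2\,\mathbb Ex_S^2}{2(1-e)} .
\]
As $k\to\infty$, we have $\mathbb E|x_S-x_{S'}|\to2/3$ and $\mathbb Ex_S^2\to1/3$. Finally let $e\to0$. The ratio of the disparity to $\sqrt{e\xi}$ tends to $\frac23\sqrt6=\sqrt{8/3}$.
\end{proof}

\section{Discussions on Fair Representation}\label{sec:discussion}

\subsection{Comparison with Earlier Guarantees}

Setting $\xi=\infty$ in Corollary~\ref{cor:rate} recovers the linear bound of~\cite{shen} with an explicit constant. When $\alpha=0$ and $\xi=\beta^2$, both that bound and the square-root approach of~\cite{liu} give order $\beta$. At equal base rates, the true worst case has order $\beta^{3/2}$.

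For a balanced task with equal group sizes, \eqref{eq:tau} becomes $\tau\le\min\{\beta,2\sqrt{\beta\xi}\}$. Table~\ref{tab:numbers} evaluates the resulting bounds at the coefficients that~\cite{shen} obtains for object shape on MPI3D. Its first row agrees with the guarantees computed there by linear programming, and with Proposition~\ref{prop:closed}. Their experiments do not report $\xi$, so the other rows use hypothetical values.

\begin{table}[t]
\centering
\caption{Upper Bounds for a Balanced Task with $r=1/2$, $\alpha=.014$, and $\beta=.308$, Rounded Up.}
\label{tab:numbers}
\begin{tabular}{lcccc}
\toprule
$\xi$ (nats)&DOpp, DR&DOdds&DPC, DNC&DC\\
\midrule
$\infty$ (as in~\cite{shen})&.336&.322&.168&.161\\
$10^{-2}$&.139&.125&.070&.063\\
$10^{-3}$&.064&.050&.032&.025\\
$0$&.028&.014&.014&.007\\
\bottomrule
\end{tabular}
\end{table}

Theorems~\ref{thm:perfect} and~\ref{thm:main} also identify which individual tasks are protected. At fixed base rates, all notions tend to zero uniformly over users if and only if $\alpha_0$ and $I(Y;S\mid Z)$ do. Discriminativeness is one way to obtain sufficiency, and it improves the rate, but it is not necessary.

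Theorem~\ref{thm:accurate} shows the limits of verifying accuracy. For a balanced task with $r=1/2$ and $\xi=\infty$, it gives
\[
G_\gamma(\mathrm{DOdds})=\min\{1,\alpha+\beta,\gamma\}.
\]
For a balanced task with $\alpha=0$, it gives $G_\gamma(\mathrm{DOdds})=G(\mathrm{DOdds})$ for every $r$, $\xi$, and $\gamma\ge\beta$. Once the representation is perfectly fair, verification does not improve this guarantee.

\subsection{Fairness Impossibility Theorem}

Since $\delta\le D\le\alpha+\tau$, the three coefficients obey the trade-off
\[
\delta\le\alpha+\min\Big\{\frac er,\ \frac{\sqrt{e\xi/2}}{r(1-r)}\Big\}.
\]
In particular, $\alpha$ and $\xi$ cannot both vanish when the base rates differ, in agreement with~\cite{barocas}. Our guarantees are therefore small only for tasks with nearly equal base rates. No result can avoid this restriction, because $\Cal_y\ge\delta_y/2$ for every user~\cite{shen}.

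Proposition~\ref{prop:closed} also makes the trade-off theorem of~\cite{shen} exact. For $a<b$, that theorem states
\[
\beta\ge\frac{r_0r_1(b-a)}{\pi_0\pi_1}\,(b-a-\alpha).
\]
The optimal coefficient is $\kappa$. It is strictly larger, since $r_1(b-a)<\pi_1$ and $r_0(b-a)<\pi_0$. The resulting condition is a cost-weighted form of the bound of Zhao and Gordon~\cite{zhao}.

\section{Conclusion}\label{sec:conclusion}

A fair representation protects every task on which it loses little predictive information, including tasks that cannot be predicted accurately. The worst-case unfairness is $O(\alpha+\min\{\beta,\sqrt{\beta\xi}\})$, and we have characterized its exact value for adversarial users and for users with verified accuracy. These results concern population distributions. Like $\beta$, the coefficient $\xi$ depends on the task, and we have not addressed how to certify it from finite samples.

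\begin{thebibliography}{99}
\bibitem{shen} X.~Shen, Y.~Wong, and M.~Kankanhalli, ``Fair representation: Guaranteeing approximate multiple group fairness for unknown tasks,'' arXiv:2109.00545, 2021.
\bibitem{feldman} M.~Feldman, S.~A. Friedler, J.~Moeller, C.~Scheidegger, and S.~Venkatasubramanian, ``Certifying and removing disparate impact,'' in \emph{ACM SIGKDD}, 2015.
\bibitem{mcnamara} D.~McNamara, C.~S. Ong, and R.~C. Williamson, ``Provably fair representations,'' arXiv:1710.04394, 2017.
\bibitem{fare} N.~Jovanovi\'c, M.~Balunovi\'c, D.~I. Dimitrov, and M.~Vechev, ``FARE: Provably fair representation learning with practical certificates,'' in \emph{ICML}, 2023.
\bibitem{luo} Y.~Luo, A.~Hoag, and P.~S. Thomas, ``Learning fair representations with high-confidence guarantees,'' arXiv:2310.15358, 2023.
\bibitem{madras} D.~Madras, E.~Creager, T.~Pitassi, and R.~Zemel, ``Learning adversarially fair and transferable representations,'' in \emph{ICML}, 2018.
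\bibitem{lechner} T.~Lechner, S.~Ben-David, S.~Agarwal, and N.~Ananthakrishnan, ``Impossibility results for fair representations,'' arXiv:2107.03483, 2021.
\bibitem{liu} L.~T. Liu, M.~Simchowitz, and M.~Hardt, ``The implicit fairness criterion of unconstrained learning,'' in \emph{ICML}, 2019.
\bibitem{federici} M.~Federici, R.~Tomioka, and P.~Forr\'e, ``An information-theoretic approach to distribution shifts,'' arXiv:2106.03783, 2021.
\bibitem{hertweck} C.~Hertweck and T.~R\"az, ``Gradual (in)compatibility of fairness criteria,'' in \emph{AAAI}, 2022.
\bibitem{hamman} F.~Hamman and S.~Dutta, ``A unified view of group fairness tradeoffs using partial information decomposition,'' in \emph{IEEE ISIT}, 2024.
\bibitem{barocas} S.~Barocas, M.~Hardt, and A.~Narayanan, \emph{Fairness and Machine Learning}. MIT Press, 2023.
\bibitem{zhao} H.~Zhao and G.~J. Gordon, ``Inherent tradeoffs in learning fair representations,'' \emph{Journal of Machine Learning Research}, vol.~23, 2022.
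\bibitem{smola} D.~Matsui Smola and A.~Smola, ``The Pok\'emon theorem: Fairness criteria can't catch 'em all,'' arXiv:2605.09221, 2026.
\bibitem{levin} D.~A. Levin and Y.~Peres, \emph{Markov Chains and Mixing Times}, 2nd ed. American Mathematical Society, 2017.
\bibitem{kt} J.~Kleinberg and \'E.~Tardos, ``Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields,'' \emph{Journal of the ACM}, vol.~49, no.~5, 2002.
\bibitem{hv} P.~Harremo\"es and I.~Vajda, ``On pairs of $f$-divergences and their joint range,'' \emph{IEEE Transactions on Information Theory}, vol.~57, no.~6, 2011.
\bibitem{foster} D.~J. Foster and A.~Krishnamurthy, ``Efficient first-order contextual bandits: Prediction, allocation, and triangular discrimination,'' in \emph{NeurIPS}, 2021.
\bibitem{oancea} B.~Oancea and D.~Pirjol, ``Extremal properties of the Theil and Gini measures of inequality,'' \emph{Quality \& Quantity}, vol.~53, no.~2, pp.~859--869, 2019.
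\bibitem{cover} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
\bibitem{lin} J.~Lin, ``Divergence measures based on the Shannon entropy,'' \emph{IEEE Transactions on Information Theory}, vol.~37, no.~1, 1991.
\end{thebibliography}
\end{document}
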